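# Group Sizes and the Sample Complexity of Orienting Additive Noise Models with Analytic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise models have recently been extended from scalar variables to groups of variables. We determine how the sizes of two groups govern the number of observations needed to find the causal direction between them. We assume an $s$-Hölder mechanism and cause density, an unknown analytic noise density, and bounded second moments. On a fixed cube, the joint density is bounded below and has $L^1$-distance at least $\varepsilon$ from all reverse models with noise in the same class. For fixed group sizes $d_{\min}\le d_{\max}$, the minimax sample size is then

$$\varepsilon^{-2-d_{\min}/(2s)}+\varepsilon^{-1-d_{\max}/(4s)}$$

up to logarithmic factors. The larger group therefore has no effect on the exponent until its size exceeds $2d_{\min}+4s$, and determines the exponent beyond that point. The second term comes from an explicit example with standard normal noise, in which a locally quadratic mechanism is imitated by identifiable models of the opposite direction. The result extends to directed trees with known skeleton.

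## 1 Introduction

Additive noise models allow cause and effect to be distinguished from observational data (Hoyer et al., 2008; Zhang and Hyvärinen, 2009; Peters et al., 2014). In many applications the causal units are vectors of measurements, and several methods treat such groups directly (Janzing et al., 2010; Entner and Hoyer, 2012; Wahl et al., 2023). Göbler et al. (2025) introduce the nonlinear group additive noise model (GANM). They show that its direction is identifiable unless a tensor differential equation holds, and they estimate the direction with GroupRESIT, which combines vector-valued regression with independence testing. They give no finite-sample guarantee, and they leave the role of the group sizes in identifiability open. We study the finite-sample side of that role. It matters in practice: their manufacturing data contain groups with between 1 and 13 members.

The statistical theory we know of for nonlinear additive noise models concerns scalar nodes. Kpotufe et al. (2014) prove consistency for two variables and leave rates open. Bühlmann et al. (2014) prove consistency for additive mechanisms. Gao et al. (2020) give sample size bounds under a condition on residual variances, and Zhu et al. (2023) do so for score matching. These results do not say how any method must behave when one group is much larger than the other.

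Our answer combines two exponents that are known from other problems. The exponent $2+d/(2s)$ belongs to nonparametric testing in dimension $d$ (Ingster and Suslina, 2003). The exponent $1+d/(4s)$ arises in variance estimation under random design (Robins et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026). We borrow from that area the idea that an oscillating mean can pass for additional variance; see also Wang et al. (2008) and Kotekal and Kundu (2025). We use it to imitate an entire causal model by models of the opposite direction, and then prove that no imitation achieves a larger exponent.

Under the assumptions of Section 2.2, in particular analytic noise, our contributions are as follows.

- We prove lower bounds for every procedure. They use only standard normal noise. The main example has a mechanism that is locally a quadratic function of one group mean, and its difficulty grows with the size of the *effect* group, even if the cause is scalar.
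- We give a rule that matches the bounds up to logarithmic factors. It does not know the noise law, which may be non-Gaussian and dependent within the group.

Section 2 defines the models and states the main theorem. Section 3 constructs the hard instances, Section 4 presents the rule, and Section 5 concludes. The supporting results are proved in the appendices.

## 2 Methodology

### 2.1 Prerequisites

Let $X\in\mathbb R^{d_X}$ and $Y\in\mathbb R^{d_Y}$ be two groups, and let $d_{\min}\le d_{\max}$ be their sizes. We write $(U,V)$ for either $(X,Y)$ or $(Y,X)$. Put $I_d=[-1,1]^d$, and drop the index when it is clear. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and the Hölder norm $\|\cdot\|_{C^s}$ are taken on this cube.

We fix $s>0$ and a constant $L$ that is sufficiently large in terms of $d_X,d_Y,s$. Positive constants $c,C$ depend only on these four parameters. Throughout, $\varepsilon$ is sufficiently small and

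$$k=\lceil\log^2(1/\varepsilon)\rceil .$$

We write $a\lesssim b$ for $a\le k^Cb$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(\varepsilon^j)$ for every $j$. All limits are taken as $\varepsilon\to0$ and are uniform over the model classes.

For classes of laws $\mathcal A$ and $\mathcal B$, let $n(\mathcal A,\mathcal B)$ be the least number of i.i.d. observations from which some rule names the correct class with probability at least $2/3$ under every law in $\mathcal A\cup\mathcal B$. A sample size $n$ *has exponent* $\kappa$ if $\varepsilon^{-\kappa}\lesssim n\lesssim\varepsilon^{-\kappa}$.

### 2.2 Regular models for two groups

A bivariate GANM with direction $U\to V$ has the form $V=f(U)+N$, where $U$ and $N$ are independent and have positive densities. The density of $N$ is unknown and belongs to a class $\mathcal N$, which may be any class with the following property.

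**Condition 1.** The class $\mathcal N$ contains the standard normal densities in the dimensions under consideration. Every $\nu\in\mathcal N$ is a positive density with mean zero and second moment at most $L$. It extends holomorphically to the strip $\{z:\max_i|\operatorname{Im}z_i|<1/L\}$, where $|\nu|\le L$.

For large enough $L$, this admits any given centered law with finite second moment convolved with a nondegenerate centered Gaussian. It also admits multivariate $t$ laws with finite variance.

**Definition 1.** The class $\mathcal M_{U\to V}$ consists of the laws of GANMs $V=f(U)+N$ with noise density in $\mathcal N$ such that

$$\|f\|_{C^s}\le L,\qquad \|p_U\|_{C^s}\le L,\qquad \mathbb E|U|^2\le L,$$

and such that the joint density is at least $1/L$ on $I_{d_X+d_Y}$.

Identifiability means that no reverse model exists. We use the following quantitative version.

**Definition 2.** The *gap* of a law $P\in\mathcal M_{U\to V}$ with density $p$ is

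$$\gamma(P)=\inf_{a,\nu,g}\int_I\big|p(u,v)-a(v)\,\nu(u-g(v))\big|\,du\,dv .$$

The infimum runs over all positive probability densities $a$, all $\nu\in\mathcal N$ and all measurable $g$. We set $\mathcal M_{U\to V}(\varepsilon)=\{P\in\mathcal M_{U\to V}:\gamma(P)\ge\varepsilon\}$.

Define

$$\kappa(d,d')=\max\Big\{2+\frac d{2s},\ 1+\frac{d'}{4s}\Big\}.$$

**Theorem 2.1.** *Suppose that Condition 1 holds.*

*(a) The sample size $n\big(\mathcal M_{X\to Y}(\varepsilon),\mathcal M_{Y\to X}(\varepsilon)\big)$ has exponent $\kappa(d_{\min},d_{\max})$.*

*(b) The sample size $n\big(\mathcal M_{X\to Y}(\varepsilon),\mathcal M_{Y\to X}\big)$ has exponent $\kappa(d_X,d_Y)$.*

Part (a) is the cost of choosing between two directions that each have a gap. Part (b) is the cost of establishing $X\to Y$ against every regular reverse model, including unidentifiable ones.

*Remark.* In (a), the second term dominates exactly when $d_{\max}>2d_{\min}+4s$. This never happens for scalars or for groups of equal size. For sizes 1 and 13 with $s=3$, the exponent is $13/6$, the same as for two scalars. With $s=1$ it is $17/4$, compared with $5/2$ for two scalars.

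Orientation is always cheaper than the generic versions of the two problems that GroupRESIT solves. Estimating an $s$-smooth function of the larger group to accuracy $\varepsilon$ has exponent $2+d_{\max}/s$ (Stone, 1982). Testing independence of the groups against $s$-Sobolev alternatives at $L^2$-distance $\varepsilon$ has exponent $2+(d_X+d_Y)/(2s)$ (Albert et al., 2022).

**Corollary 1.** *Fix a tree $T$ on groups $X_1,\dots,X_p$ of sizes $d_1,\dots,d_p$. Assume Condition 1, with $L$ sufficiently large and constants allowed to depend on $T$ and the sizes. Consider the GANMs with skeleton $T$ in which each node has at most one parent and each edge $j\to l$ satisfies $P_{X_j,X_l}\in\mathcal M_{X_j\to X_l}(\varepsilon)$. The minimax sample size for recovering the DAG with probability $2/3$ has exponent*

$$\max_{\{j,l\}\in T}\kappa\big(\min(d_j,d_l),\max(d_j,d_l)\big).$$

## 3 Imitating the Opposite Direction

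### 3.1 A law with normal conditionals

In each dimension $d$, let $\iota=(1,\dots,1)/\sqrt d$ and $\bar u=\iota^\top u$. Take $t=(t_0,t_1,t_2)\in[0,\sqrt\varepsilon]^3$ with $k^2t_1\le t_0$, and put

$$w_t(x,y)=\exp\tfrac12\Big\{-|x|^2-|y|^2+\bar x\bar y+(t_0+t_1\bar y)\bar x^2+t_2\bar y^2\Big\}.$$

Let $P_t^*$ be the normalized restriction of $w_t$ to $[-k,k]^{d_X+d_Y}$. This is a truncated form of the classical densities with normal conditionals (Arnold et al., 1999).

Fix a direction $U\to V$ and let $d=d_U$. For $u\in[-2k,2k]^d$, completing the square shows that $w_t$, as a function of $v$, is proportional to the density of

$$N\big(m(u)\iota,\ \mathrm{Id}+\sigma(u)^2\iota\iota^\top\big). \tag{1}$$

With $\tau=t_0+t_1\bar y$, the parameters are given below. The last column defines an amplitude $\eta$.

| Direction | $m$ | $\sigma^2$ | $\eta$ |
|---|---|---|---|
| $X\to Y$ | $\dfrac{\bar x+t_1\bar x^2}{2(1-t_2)}$ | $\dfrac{t_2}{1-t_2}$ | $\sqrt{t_2}$ |
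| $Y\to X$ | $\dfrac{\bar y}{2(1-\tau)}$ | $\dfrac{\tau}{1-\tau}$ | $\sqrt{t_0}$ |

The parameter $t_1$ appears as curvature in one direction and as a varying variance in the other.

### 3.2 Replacing variance by oscillation

We now produce the excess variance $\sigma^2$ through the mechanism. Choose a smooth $\psi\ge0$, supported in $(-3/4,3/4)^d$, with $\sum_{z\in\mathbb Z^d}\psi(u-z)^2=1$. If $\eta>0$, put

$$h=(k^2\eta)^{1/s},\qquad Z(u)=\sum_z\theta_z\,\psi(u/h-z),$$

where the $\theta_z$ are independent standard normals conditioned on $|\theta_z|\le k$. If $\eta=0$, put $Z=0$.

Let $\zeta:\mathbb R^d\to[0,1]$ be smooth, equal to one on $[-k,k]^d$, and supported in $(-2k,2k)^d$. Write $w_{\mathbf 0}$ for $w_{(0,0,0)}$ and $\ell(u)=\log\big(\int w_t\,dv/\int w_{\mathbf 0}\,dv\big)$. Let $Q_\theta$ be the law of the GANM

$$p_U(u)\propto e^{\zeta(u)\ell(u)}\int w_{\mathbf 0}\,dv,\qquad V=\iota\Big(\frac{\bar U}2+\rho_\theta(U)\Big)+N,\qquad N\sim N(0,\mathrm{Id}), \tag{2}$$

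where $\rho_\theta=\zeta\cdot(m-\bar u/2+\sigma Z)$.

**Proposition 1.** *In either direction, the following hold.*

*(i) Every $Q_\theta$ belongs to $\mathcal M_{U\to V}$.*

*(ii) Let $n\le\varepsilon^{-C}$ and, if $\eta>0$, also $n\le k^{-3-d/s}\eta^{-2-d/(2s)}$. Then the total variation distance between $\mathbb E_\theta Q_\theta^{\otimes n}$ and $(P_t^*)^{\otimes n}$ tends to zero.*

*(iii) If $\eta>0$, then $\gamma(Q_\theta)\ge c\eta$ with probability tending to one.*

*(iv) Suppose $\rho_\theta\not\equiv0$, which holds almost surely if $\eta>0$. Then every coordinate of the mechanism is nonlinear in every input coordinate, and $Q_\theta$ admits no reverse additive noise model with any noise law.*

Part (iv) shows that these instances satisfy the nonlinearity assumption of Göbler et al. (2025) and are identifiable without reference to $\mathcal N$.

**Proposition 2.** *Let $A$ be a sufficiently large constant and $t=(k^{A+2}\varepsilon,\,k^A\varepsilon,\,0)$. Let $P_\varepsilon$ be the nonrandom law (2) for the direction $X\to Y$. Then $\gamma(P_\varepsilon)\ge\varepsilon$.*

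On $[-k,k]^{d_X}$, the mechanism of $P_\varepsilon$ is simply $\iota(\bar x+t_1\bar x^2)/2$. Nevertheless, a rule that orients this single law correctly must make errors elsewhere.

**Theorem 3.1.** *There is a constant $C$ such that the following holds for $n\le k^{-C}\varepsilon^{-1-d_Y/(4s)}$. If a rule returns $X\to Y$ with probability $\pi$ under $P_\varepsilon$, then it returns $X\to Y$ with probability at least $\pi-o(1)$ under some $Q\in\mathcal M_{Y\to X}(\sqrt\varepsilon)$ with standard normal noise.*

*Proof.* Apply Proposition 1 in both directions, with $t$ from Proposition 2. For $Y\to X$ we have $\eta^2=k^{A+2}\varepsilon$. By (ii), both $P_\varepsilon^{\otimes n}$ and $\mathbb E_\theta Q_\theta^{\otimes n}$ are within $o(1)$ of $(P_t^*)^{\otimes n}$. By (iii), conditioning $\theta$ on $\gamma(Q_\theta)\ge\sqrt\varepsilon$ changes the mixture by $o(1)$. Some member of the conditioned mixture therefore has the stated property. ∎

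*Proof of the lower bounds in Theorem 2.1.* Theorem 3.1 gives the exponent $1+d_Y/(4s)$ in both parts. In (a), we may label the larger group $Y$.

For the other term in (a), take $t=(k^2\varepsilon^2,0,k^2\varepsilon^2)$. Then $\eta=k\varepsilon$ in both directions, so both random models have gap at least $\varepsilon$ with probability tending to one. By Proposition 1(ii), the two mixtures are within $o(1)$ of each other when $n\le k^{-C}\varepsilon^{-2-d_{\min}/(2s)}$.

For (b), take $t=(0,0,k^2\varepsilon^2)$. The model $Y\to X$ is now nonrandom, and the same argument applies for $n\le k^{-C}\varepsilon^{-2-d_X/(2s)}$. ∎

## 4 A Two-Phase Orientation Rule

We construct a rule for part (b). Applied with the smaller group as $X$, it also proves the upper bound in (a). The first phase looks for oscillations, which can occur only in the cause. The second phase handles the case in which none are found.

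### 4.1 Detecting roughness

Let $\mathrm{Pol}_j$ denote the polynomials of degree at most $j$ in each variable. Put

$$F_U(u)=p_U(u)\,\big(1,\ \mathbb E[V\mid U=u]\big).$$

The *roughness* $R_U(P)$ is the $L^2(I)$-distance of $F_U$ from the functions with coordinates in $\mathrm{Pol}_k$. If $U$ is the effect, then $F_U$ inherits analyticity from the noise and its roughness is negligible.

We estimate the roughness by a quadratic projection statistic in the manner of Laurent (1996). Given $r>0$, divide $I_{d_U}$ into cubes of side $2/\lceil(k/r)^{1/s}\rceil$. Consider the functions that lie in $\mathrm{Pol}_k$ on each small cube and are orthogonal to $\mathrm{Pol}_k$ on $I$. Let $(\varphi_\alpha)$ be an orthonormal basis of this space, extended by zero outside $I$. Define

$$W_U(r)=\frac1{n(n-1)}\sum_{i\ne j}(1+V_i^\top V_j)\sum_\alpha\varphi_\alpha(U_i)\varphi_\alpha(U_j).$$

**Lemma 4.1.** *Let $\varepsilon^2\le r\le1$ and $n\ge k^Cr^{-2-d_U/(2s)}$, with $C$ sufficiently large. With probability tending to one,*

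*(i) $W_U(r)\le r^2/4$ if $P\in\mathcal M_{V\to U}$;*

*(ii) $W_U(r)>r^2/4$ if $P\in\mathcal M_{U\to V}$ and $R_U(P)\ge r$.*

### 4.2 Comparing moments

Put $K=k^4$ and

$$\|P-Q\|_*=\sup\Big\{\Big|\int_I\phi\,d(P-Q)\Big|:\ \phi\in\mathrm{Pol}_K,\ \|\phi\|_\infty\le1\Big\}.$$

This seminorm involves only polylogarithmically many moments. The next lemma is the converse to Section 3. A reverse model cannot reproduce the moments of a smooth forward model unless its roughness is at least about the square root of the gap.

**Lemma 4.2.** *Let $\varepsilon^2\le\delta\le\varepsilon$, $P\in\mathcal M_{X\to Y}$ and $Q\in\mathcal M_{Y\to X}$. If*

$$R_X(P)\le\delta,\qquad R_Y(Q)\le\sqrt\delta,\qquad\|P-Q\|_*\le\delta,$$

*then $\gamma(P)\lesssim\delta$.*

Choose $\delta=k^{-B}\varepsilon$, with the constant $B$ so large that this conclusion gives $\gamma(P)<\varepsilon$. Let $\widehat P$ be the empirical law.

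> **Algorithm 1.**
>
> *Phase I.* If $W_X(\delta)>\delta^2/4$, return $X\to Y$. Otherwise, if $W_Y(\sqrt\delta)>\delta/4$, return $Y\to X$.
>
> *Phase II.* If some $Q\in\mathcal M_{Y\to X}$ has $R_Y(Q)\le\sqrt\delta$ and $\|\widehat P-Q\|_*<\delta/2$, return $Y\to X$. Otherwise return $X\to Y$.

*Proof of the upper bounds in Theorem 2.1.* Let $n\ge k^C\varepsilon^{-\kappa(d_X,d_Y)}$ with $C$ large. Then Lemma 4.1 applies to both statistics. The joint density is bounded on $I$ and $\dim\mathrm{Pol}_K\lesssim1$, so expansion in an orthonormal basis gives $\mathbb E\|\widehat P-P\|_*^2\lesssim1/n$. Hence $\|\widehat P-P\|_*<\delta/2$ with probability tending to one. We work on this event and on those of Lemma 4.1.

Let $P\in\mathcal M_{Y\to X}$. Phase I does not return $X\to Y$. If $R_Y(P)\ge\sqrt\delta$, it returns $Y\to X$. Otherwise $Q=P$ is admissible in Phase II, and the answer is again $Y\to X$.

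Let $P\in\mathcal M_{X\to Y}(\varepsilon)$. Phase I does not return $Y\to X$. If $R_X(P)\ge\delta$, it returns $X\to Y$. Otherwise, an error in Phase II would yield a law $Q$ satisfying the hypotheses of Lemma 4.2. This contradicts $\gamma(P)\ge\varepsilon$. ∎

## 5 Conclusions

For Hölder models with analytic noise, we have determined the exponent of the sample size needed to orient an edge between two groups. The smaller group must be searched for oscillations of amplitude $\varepsilon$, and the larger group only for oscillations of amplitude $\sqrt\varepsilon$. Neither cost can be avoided. The lower bounds apply to GroupRESIT with any regression method and any dependence measure.

Several limitations remain. The bounds match only up to logarithmic factors, and the group sizes are fixed. The gap is measured on a fixed cube. Algorithm 1 uses $s$, $L$, $\mathcal N$ and $\varepsilon$, and we give no efficient implementation of Phase II. The upper bound needs analytic noise, which excludes the log-normal noise in the simulations of Göbler et al. (2025). We have not treated groups with several parents.

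## References

M. Albert, B. Laurent, A. Marrel and A. Meynaoui. Adaptive test of independence based on HSIC measures. *Ann. Statist.* 50, 2022.

B. C. Arnold, E. Castillo and J. M. Sarabia. *Conditional Specification of Statistical Models*. Springer, 1999.

P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

P. Bühlmann, J. Peters and J. Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. *Ann. Statist.* 42, 2014.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

D. Entner and P. O. Hoyer. Estimating a causal order among groups of variables in linear models. *ICANN*, 2012.

M. Gao, Y. Ding and B. Aragam. A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*, 2020.

K. Göbler, T. Windisch and M. Drton. Nonlinear causal discovery for grouped data. *UAI*, 2025.

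P. O. Hoyer, D. Janzing, J. M. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

D. Janzing, P. O. Hoyer and B. Schölkopf. Telling cause from effect based on high-dimensional observations. *ICML*, 2010.

S. Kotekal and S. Kundu. Optimal heteroskedasticity testing in nonparametric regression. *Ann. Statist.* 53, 2025.

S. Kpotufe, E. Sgouritsa, D. Janzing and B. Schölkopf. Consistency of causal inference under the additive noise model. *ICML*, 2014.

B. Laurent. Efficient estimation of integral functionals of a density. *Ann. Statist.* 24, 1996.

J. Peters, J. M. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *J. Mach. Learn. Res.* 15, 2014.

J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.

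Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48, 2020.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

J. Wahl, U. Ninad and J. Runge. Vector causal inference between two groups of variables. *AAAI*, 2023.

L. Wang, L. D. Brown, T. T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 2008.

K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

Z. Zhu, F. Locatello and V. Cevher. Sample complexity bounds for score-matching: Causal discovery and generative modeling. *NeurIPS*, 2023.

## A Polynomial Approximation

Let $\Omega$ be the set of complex points whose coordinates lie within $k^{-3}$ of $[-1,1]$. A real function on $I$ is *tame* if it extends holomorphically to $\Omega$ with modulus at most a constant $C$. Sums and products of a bounded number of tame functions are tame, and so are their integrals over some of the coordinates of the cube.

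We use three classical facts, one variable at a time (DeVore and Lorentz, 1993). Here $E_R$ is the filled ellipse with foci $\pm1$ whose semi-axes sum to $R$.

- If a polynomial of degree $j$ is bounded by $M$ on $[-1,1]$, its derivative is bounded there by $j^2M$ (Markov).
- The same polynomial is bounded by $MR^j$ on $E_R$ (Bernstein).
- If a function is holomorphic and bounded by $M$ on $E_R$, its $j$-th Chebyshev coefficient has modulus at most $2MR^{-j}$.

**Lemma A.1.**

*(i) Every $\phi\in\mathrm{Pol}_K$ satisfies $\|\phi\|_{C^2}\lesssim\|\phi\|_1$.*

*(ii) Every tame $F$ is within negligible $C^2$-distance of $\mathrm{Pol}_K$. In particular, $\|F\|_{C^2}\lesssim\|F\|_1+\mathrm{negl}$.*

*(iii) Let $\phi\in\mathrm{Pol}_k$ with $\|\phi\|_\infty\le C$. At each point of $\Omega$, $\phi$ differs by $O(1/k)$ from its value at the nearest point of $I$.*

*Proof.* (i) By Markov's inequality, $|\phi|\ge\|\phi\|_\infty/2$ on a subcube of side $cK^{-2}$. Hence $\|\phi\|_\infty\lesssim\|\phi\|_1$. The same inequality bounds the derivatives.

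(ii) The set $\Omega$ contains a product of ellipses $E_R$ with $R=1+ck^{-3}$. The Chebyshev term of $F$ with multi-index $\alpha$ therefore has $C^2$-norm at most $C(1+|\alpha|)^4R^{-|\alpha|}$. The sum over $|\alpha|>K=k^4$ is $\lesssim e^{-ck}$, which is negligible. The second claim follows from (i).

(iii) The complex $k^{-2}$-neighborhood of $[-1,1]$ lies in $E_{1+C/k}$. Thus $|\phi|\le C$ on the product of these neighborhoods, and Cauchy's estimate gives $|\nabla\phi|\le Ck^2$ on $\Omega$. ∎

Cauchy's estimate also bounds the derivatives of any fixed order of all $\nu\in\mathcal N$, uniformly on the strip of half the width.

## B Proofs for the Lower Bounds

### B.1 Proof of Proposition 1

On $[-2k,2k]^d$, the functions $m-\bar u/2$ and $\ell$ are $o(1)$, together with their derivatives of any fixed order. Since $k^2t_1\le t_0$, we have $t_0/2\le\tau\le2t_0$ there. Consequently $c\eta\le\sigma\le C\eta$, and the derivatives of $\sigma$ of any fixed order are $O(\eta)$. At most $2^d$ terms of $Z$ are nonzero at any point, so $|Z|\le Ck$.

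**(i)** If $\eta>0$, then $\|\sigma Z\|_{C^s}\le C\eta kh^{-s}=C/k$. Thus $\|\rho_\theta\|_{C^s}=o(1)$ in all cases. The density $p_U$ equals $1+o(1)$ times a fixed Gaussian density, uniformly on $\mathbb R^d$, and it converges to that density on $I$ with all derivatives. The requirements of Definition 1 follow for large $L$.

**(ii)** Let $\bar Q=\mathbb E_\theta Q_\theta$. We first compare $\bar Q$ with $P_t^*$.

Suppose for the moment that the $\theta_z$ are not truncated. Then $Z(u)$ is standard normal for every $u$. For $u\in[-k,k]^d$, the conditional law of $V$ under $\bar Q$ is therefore (1), while $p_U(u)\propto\int w_t\,dv$. So $\bar Q$ has density proportional to $w_t$ on $[-k,k]^{d_X+d_Y}$. All coordinates have Gaussian tails, so the complement of this box has negligible probability. Truncation affects at most $2^d$ weights at each $u$ and changes $\bar Q$ negligibly. Hence $\bar Q^{\otimes n}$ and $(P_t^*)^{\otimes n}$ are within $o(1)$ for $n\le\varepsilon^{-C}$. This settles the case $\eta=0$.

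For $\eta>0$ we use the second moment method of Ingster and Suslina (2003). Write $q_\theta(v\mid u)$ and $\bar q(v\mid u)$ for the conditional densities. With an independent copy $\theta'$ of $\theta$, put

$$H=\int p_U(u)\int\frac{(q_\theta-\bar q)(q_{\theta'}-\bar q)}{\bar q}\,dv\,du .$$

Then $1+H\ge0$ and

$$1+\chi^2\big(\mathbb E_\theta Q_\theta^{\otimes n}\,\big\|\,\bar Q^{\otimes n}\big)=\mathbb E(1+H)^n\le\mathbb Ee^{nH}.$$

Any two of the densities $q_\theta(\cdot\mid u)$ are Gaussians with identity covariance whose means differ by at most $Ck\eta$. Since $\chi^2$ is convex in its second argument,

$$\int\frac{(q_\theta-\bar q)^2}{\bar q}\,dv\le e^{Ck^2\eta^2}-1\le Ck^2\eta^2 .$$

Split $H=\sum_zH_z$ according to the cells $h(z+[0,1)^d)$, and let $\pi_z\le Ch^d$ be the probability of a cell under $p_U$. Each $H_z$ has mean zero, and $|H_z|\le Ck^2\eta^2\pi_z$ by Cauchy–Schwarz.

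The variable $H_z$ depends only on the weights at the corners of its cell. The variables within one residue class of $z$ modulo 2 are therefore independent. Hölder's inequality over the $2^d$ classes and Hoeffding's lemma give

$$\mathbb Ee^{nH}\le\exp\Big(Cn^2k^4\eta^4\sum_z\pi_z^2\Big)\le\exp\big(Cn^2k^4\eta^4h^d\big)\le e^{C/k^2}.$$

The $\chi^2$-divergence tends to zero, which proves (ii).

**(iii)** Let $j=\lceil s\rceil+1$, and let $D$ be the $j$-th forward difference with step $h$ in the first coordinate of $u$. If a function has a bounded $j$-th derivative, its image under $D$ is $O(h^j)=o(\eta)$.

Let $q_0(u,v)$ be the joint density obtained from (2) by setting $Z=0$. On $I$ it is bounded below and has bounded derivatives. The joint density of $Q_\theta$ on $I$ is

$$q_\theta=q_0\exp\big\{(\bar v-m)\sigma Z-\sigma^2Z^2/2\big\}=q_0+GZ+O(k^2\eta^2),\qquad G=q_0(\bar v-m)\sigma .$$

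Since $|\nabla G|\le C\eta$, we obtain

$$Dq_\theta=G\,DZ+o(\eta)\qquad\text{on }J\times J',$$

where $J=[0,1/(4d)]^d$ and $J'=[1/2,1]^{d_V}$. On this set $\bar v-m\ge1/4$, so $G\ge c\eta$.

On $h(z+[-1/4,1/4]^d)$ we have $Z=\theta_z$, and $DZ$ is a fixed nonzero linear combination of $j+1$ consecutive weights. The absolute values of these combinations have mean at least $c$ and bounded variance, and each is independent of all but a bounded number of the others. Chebyshev's inequality gives

$$\int_J|DZ|\,du\ge c \tag{3}$$

with probability tending to one.

Now let $q'=a(v)\nu(u-g(v))$ be any reverse model from Definition 2. Since $\int a=1$, the set $J''=\{v\in J':a(v)\le2^{d_V+1}\}$ has measure at least $2^{-d_V-1}$. For $v\in J''$ we have $Dq'=o(\eta)$ uniformly. On the event (3), it follows that

$$2^j\|q_\theta-q'\|_1\ge\int_{J\times J''}|D(q_\theta-q')|\ge c\eta .$$

**(iv)** If $\eta>0$, then $\rho_\theta(0)=\sigma(0)\theta_0$ is almost surely nonzero. A smooth compactly supported function with $\partial_i^2\rho_\theta\equiv0$ vanishes identically. This gives the nonlinearity claim.

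The joint log-density has the form

$$\log w_{\mathbf 0}+\bar v\rho_\theta(u)+\tilde\rho(u)+\text{const},$$

with $\tilde\rho$ smooth and compactly supported. If a reverse model existed, the conditional densities of $U$ given $V=v$ would be translates of each other for almost all $v$. The finite quantity

$$\sup_{u\in\mathbb R^d}\big|-\mathrm{Id}+\bar v\,\nabla^2\rho_\theta(u)+\nabla^2\tilde\rho(u)\big|$$

would then be the same for almost all $v$. However, it tends to infinity with $|\bar v|$. ∎

### B.2 Proof of Proposition 2

On $I$, the density $p$ of $P_\varepsilon$ is proportional to $w_t$. Writing $\partial_\iota$ for the derivative in $x$ along $\iota$, we have

$$\partial_\iota^2\log p(x,y)=-1+t_0+t_1\bar y .$$

Suppose that a reverse model $q=a(y)\nu(x-g(y))$ has $\|p-q\|_1\le\varepsilon$. Call $y\in I_{d_Y}$ *good* if $a(y)\le4$ and $\|p(\cdot,y)-q(\cdot,y)\|_1\le4\varepsilon$. Each requirement fails on a set of measure at most $1/4$, so the good points have measure at least one.

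For good $y$, the function $p(\cdot,y)-q(\cdot,y)$ is tame. By Lemma A.1(ii), its $C^2$-norm is $\lesssim\varepsilon$. Since $p$ is bounded below and has bounded derivatives,

$$\big|\partial_\iota^2\log\nu(z)+1-t_0-t_1\bar y\big|\lesssim\varepsilon\qquad\text{for all }z\in I_{d_X}-g(y). \tag{4}$$

Moreover, $\nu$ gives mass at least $c$ to $I_{d_X}-g(y)$. The moment bound in Condition 1 then implies $|g(y)|\le C$.

By the pigeonhole principle, there is a set of good points of measure at least $c$ on which each coordinate of $g$ varies by at most one. This set contains points $y,y'$ with $|\bar y-\bar y'|\ge c$. The cubes $I_{d_X}-g(y)$ and $I_{d_X}-g(y')$ intersect. Applying (4) at a common point gives $t_1\le k^C\varepsilon$, with $C$ independent of $A$. This is a contradiction for $A>C$. ∎

## C Proofs for the Upper Bound

### C.1 Proof of Lemma 4.1

If $U$ is the effect, say $U=g(V)+N$ with noise density $\nu$, then

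$$F_U(u)=\mathbb E\big[(1,V)\,\nu(u-g(V))\big].$$

This function is holomorphic and bounded by $C$ on a fixed strip. The bound on Chebyshev coefficients gives $R_U(P)\le Ce^{-ck}=\mathrm{negl}$.

If $U$ is the cause, then $F_U=p_U\cdot(1,f)$ has $C^s$-norm at most $C$. Piecewise Taylor polynomials on our grid approximate it within $Cr/k=o(r)$.

In both cases,

$$p_U(u)\,\mathbb E\big[1+|V|^2\mid U=u\big]\le C\qquad\text{on }I. \tag{5}$$

For an effect, this follows from $\nu\le L$ and the moment bound on the cause. For a cause, it follows from the bounds on $p_U$, $f$ and the second moment of the noise.

Let $S_i=\big(\varphi_\alpha(U_i)(1,V_i)\big)_\alpha$, a vector of dimension $M\lesssim r^{-d_U/s}$ with mean $\beta$ and covariance $\Sigma$. Then $W_U(r)$ is the average of $S_i^\top S_j$ over $i\ne j$. By (5) and orthonormality, $\Sigma\preceq C\,\mathrm{Id}$. Hence $\mathbb EW_U(r)=|\beta|^2$ and

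$$\operatorname{Var}W_U(r)=\frac{4\beta^\top\Sigma\beta}n+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le C\Big(\frac{|\beta|^2}n+\frac M{n^2}\Big)=o\big(r^2|\beta|^2+r^4\big).$$

The number $|\beta|$ is the norm of the projection of $F_U$ onto the span of the $\varphi_\alpha$. In case (i), $|\beta|\le R_U(P)=\mathrm{negl}$. In case (ii), $|\beta|\ge R_U(P)-o(r)\ge3r/4$. Chebyshev's inequality gives both claims. ∎

### C.2 Proof of Lemma 4.2

Write the two densities as

$$p(x,y)=p_X(x)\,\nu(y-f(x)),\qquad q(x,y)=q_Y(y)\,\mu(x-g(y)),$$

with $\nu,\mu\in\mathcal N$. We build a reverse model close to $P$ that has noise density $\mu$.

**Step 1: tame approximations.** Let $F^\circ=(F_0^\circ,F_1^\circ)$ be the coordinatewise $L^2$-projection of $F_X=(p_X,p_Xf)$ onto $\mathrm{Pol}_k$. By Lemma A.1(i), the difference $F_X-F^\circ$ has $C^{\min(s,1)}$-norm $\lesssim1$. Its $L^2$-norm is at most $\sqrt\varepsilon$, so its supremum norm is $o(1)$. Thus $|F^\circ|\le C$ and $F_0^\circ\ge c$ on $I$.

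Put $f^\circ=F_1^\circ/F_0^\circ$. Then $\|f-f^\circ\|_2\le C\delta$. By Lemma A.1(iii), $f^\circ$ is holomorphic on $\Omega$ and stays within $O(1/k)$ of bounded real values. Therefore

$$p^\circ(x,y)=F_0^\circ(x)\,\nu(y-f^\circ(x))$$

is tame. It satisfies $\|p-p^\circ\|_1\le C\delta$ and $p^\circ\ge1/(2L)$ on $I$.

The same construction for $Q$ gives a function $g^\circ$ with the same holomorphic properties, such that $\Delta=g-g^\circ$ has $\|\Delta\|_2\le C\sqrt\delta$.

**Step 2: linearizing the reverse model.** Define the tame functions

$$e_0(x,y)=\mu(x-g^\circ(y)),\qquad e_i(x,y)=-\partial_i\mu(x-g^\circ(y)),\quad 1\le i\le d_X,$$

and put $\tilde q=q_Y\big(e_0+\sum_{i\ge1}\Delta_ie_i\big)$. Taylor's formula gives

$$\|q-\tilde q\|_1\le C\|\Delta\|_2^2\le C\delta .$$

This is why roughness $\sqrt\delta$ suffices for $Q$.

By Lemma A.1(ii), any tame $F$ can be replaced by a member of $\mathrm{Pol}_K$ at negligible cost. The hypothesis $\|P-Q\|_*\le\delta$ therefore gives

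$$\Big|\int_IF\,(p^\circ-\tilde q)\Big|\le C\delta\|F\|_\infty+\mathrm{negl}\lesssim\delta\|F\|_2+\mathrm{negl}. \tag{6}$$

**Step 3: a tame dual basis.** We claim that the functions $\mu(\cdot-z)$ and $\partial_i\mu(\cdot-z)$, $1\le i\le d_X$, have a Gram matrix in $L^2(I_{d_X})$ with smallest eigenvalue at least $c$, uniformly over $\mu\in\mathcal N$ and real $|z|\le C$.

If not, Montel's theorem yields a locally uniform limit $\mu_\infty$ of members of $\mathcal N$ and a unit vector $(\lambda_0,\lambda)$ such that

$$\lambda_0\mu_\infty+\lambda^\top\nabla\mu_\infty=0$$

on a cube. By analyticity, this holds on all of $\mathbb R^{d_X}$. By the moment bound, $\mu_\infty$ is a probability density. If $\lambda=0$, then $\mu_\infty=0$. Otherwise $\mu_\infty$ is exponential or constant along every line parallel to $\lambda$, and integrability again forces $\mu_\infty=0$. This contradiction proves the claim.

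Let $\Gamma_{ij}(y)=\int_{I_{d_X}}e_ie_j\,dx$. On $\Omega$, the matrix $\Gamma(y)$ is within $O(1/k)$ of a real Gram matrix with eigenvalues at least $c$. Hence $\Gamma^{-1}$ has tame entries. The functions $e^i=\sum_j(\Gamma^{-1})_{ij}e_j$ are thus tame, and $\int_{I_{d_X}}e^ie_j\,dx=\mathbf 1\{i=j\}$.

**Step 4: projecting the forward density.** For $0\le i\le d_X$, put

$$b_i(y)=\int_{I_{d_X}}e^ip^\circ\,dx,\qquad \xi=p^\circ-\sum_{i\ge0}b_ie_i .$$

These functions are tame, and $\xi(\cdot,y)$ is orthogonal to every $e_i(\cdot,y)$. We apply (6) three times.

- Take $F=\xi$. Then $\int\xi p^\circ=\|\xi\|_2^2$ and $\int\xi\tilde q=0$. Hence $\|\xi\|_2\lesssim\delta$.
- Take $F=b_ie^i$ with $i\ge1$. Then $\int Fp^\circ=\|b_i\|_2^2$ and $|\int F\tilde q|=|\int b_iq_Y\Delta_i|\le C\sqrt\delta\,\|b_i\|_2$. Hence $\|b_i\|_2\lesssim\sqrt\delta$.
- Take $F=e^0$. The first inequality in (6) gives $\int_Ib_0\le\int_Iq_Y+C\delta\le1+C\delta$.

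By Lemma A.1(ii), the first two bounds also hold in the supremum norm. It follows that $b_0e_0=p^\circ-o(1)\ge1/(3L)$. Since $0<e_0\le L$, we get $b_0\ge1/(3L^2)$.

**Step 5: the reverse model.** On $I_{d_Y}$, define

$$g^*=g^\circ+\frac{(b_1,\dots,b_{d_X})}{b_0}.$$

Taylor's formula gives

$$b_0(y)\,\mu(x-g^*(y))=\sum_{i\ge0}b_ie_i+O\Big(\sum_{i\ge1}b_i^2\Big)=p^\circ-\xi+O\Big(\sum_{i\ge1}b_i^2\Big).$$

The left side is therefore within $L^1$-distance $\lesssim\delta$ of $p$.

Divide $b_0$ by $1+C'\delta$, with $C'$ large enough that its integral over the cube is below one, and extend it to a positive probability density on $\mathbb R^{d_Y}$. Extend $g^*$ by zero. The resulting model is admissible in Definition 2, so $\gamma(P)\lesssim\delta$. ∎

## D Proof of Corollary 1

For the upper bound, apply Algorithm 1 to each edge, with the smaller group as $X$. Each error probability tends to zero, and the number of edges is fixed.

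For the lower bound, choose an edge that attains the maximum, and place on it the two mixtures used for Theorem 2.1(a). Direct all other edges away from it. Under either orientation of the chosen edge, each node has at most one parent.

On each of the other edges, use standard normal noise and the mechanism in (2) with $t=(0,0,k^2\varepsilon^2)$, where the parent plays the role of $X$. Fix its weights so that (3) holds. The added groups are generated by the same Markov kernel under both mixtures, so the total variation distance does not increase.

It remains to check that the added edges lie in the required classes. Every mechanism is uniformly within $o(1)$ of $\iota\bar u/2$, so all second moments are bounded. Every marginal density is either a cause density from (2) or a convolution with the standard normal density. On the cube, it is therefore bounded below and has bounded derivatives of each fixed order. This verifies Definition 1. These are also the only properties of the cause density used in the proof of Proposition 1(iii). Each added edge thus has gap at least $ck\varepsilon\ge\varepsilon$. ∎
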